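# Instance-Optimal Parity Constraints for Hashing-Based Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based counters add random parity constraints to a model, and they run faster when the constraints are short. The known optimality results on length concern the worst case, while the lengths that work in practice vary widely between instances. We determine the length that each instance needs. For every solution set of exponential size, it is given by one statistic of the overlap between two random solutions. A single family of constraints attains this length on all instances, up to an additive constant. No low-density family that treats the variables symmetrically saves more than an additive constant, even if it is designed for the instance. Without the density restriction, the saving is $O(\log\log n)$. Thus the variance criterion behind Average Universal hashing, applied to a large subset of the solutions, is necessary as well as sufficient. For ferromagnetic Ising grids, we show that constant length suffices up to and including the critical point, and we find the sharp logarithmic length beyond it.

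## 1. Introduction

The size of a set $S$ of assignments to $n$ binary variables can be estimated by adding $m\approx\log_2|S|$ random parity (XOR) constraints and inspecting what survives. This idea goes back to Stockmeyer (1983) and underlies practical algorithms for model counting and discrete integration (Gomes et al., 2006; Chakraborty et al., 2013; Ermon et al., 2013). Because solvers handle long constraints poorly, Ermon et al. (2014) introduced Average Universal hash families. These use short constraints and still control the variance of the number of survivors, for every large set.

The worst case has since been studied closely. For $m=\Theta(n)$, length $\Theta(\log n)$ is necessary and sufficient for matrices with independent entries (Zhao et al., 2016). Bogdanov & Guo (2013) proved bounds of the same order for sparse extractors. Achlioptas & Theodoropoulos (2017) brought in regular LDPC codes, and Meel & Akshay (2020) sharpened the variance bounds by isoperimetry. Less is known about individual instances. Gomes et al. (2007) observed that very short constraints often work, and Boreale & Gorla (2019) gave sufficient conditions based on minimum distance. In Table 1 of Ermon et al. (2014), instances with provable length near 50 have empirical length 3, a gap attributed there to the structure of the solution set.

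We ask which structure this is. *Given $S$, how short can the constraints be, and does a variance calculation find that length?* There are two reasons for doubt. Variance can be inflated by rare hash functions that have no effect on the algorithm. Moreover, different instances might call for different code ensembles.

We show that neither effect matters when $m=\Omega(n)$. Let $R\in[-1,1]$ be the overlap of two random solutions. The answer is the least $t$ for which
$$\mathrm E\big[2^{m|R|^t/2}\big]\le 2$$
holds on a large subset of $S$. One fixed family works at length $t+O(1)$, and a variance bound proves it. Every permutation-invariant low-density family needs length $t-O(1)$, however it is analyzed. Theorems 3 and 4 give the precise statements, in which the accuracy parameters may change by constants. To our knowledge, this is the first condition for short parity constraints that is necessary and sufficient instance by instance.

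The main work is the converse. We show that successful hashing forces the solutions to avoid halfspaces far from the center of the cube. A spectral inequality then turns bounds on halfspaces into bounds on pairs, losing only a constant factor in the exponent.

As an illustration, we treat ferromagnetic Ising grids. The optimal length is bounded up to and including the critical coupling. Beyond it, the length is logarithmic, with a leading constant given by the spontaneous magnetization.

## 2. Preliminaries

We write assignments as points of $\Omega=\{-1,1\}^n$. For vectors in $\mathbb R^n$, put $\langle u,v\rangle=\frac1n\sum_j u_jv_j$ and $\|v\|^2=\langle v,v\rangle$. The *overlap* of $x,y\in\Omega$ is $R=\langle x,y\rangle$. For $a\subseteq[n]$, put $x_a=\prod_{j\in a}x_j$.

**Definition 1.** A *parity family* is a random map $h(x)=(b_ix_{a_i})_{i\le m}$, where $b\in\{-1,1\}^m$ is uniform and independent of the random sets $a_1,\dots,a_m$.

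- It has *length* $t$ if always $\sum_i|a_i|\le tm$.
- It is *oblivious* if the law of $(a_1,\dots,a_m)$ is invariant under permutations of the variables.
- It is *low-density* if no variable ever lies in more than $n^{1/4}$ of the sets.

Any fixed matrix with randomly permuted columns is oblivious. At polylogarithmic length, both constructions of Ermon et al. (2014) and regular LDPC ensembles are oblivious and low-density, after conditioning on an event of probability $1-o(1)$.

An oblivious family may depend on the instance in every way except through the names of the variables. Some restriction of this kind is needed, since a subcube can be hashed with length 1 by someone who knows its free variables. Afshani et al. (2009) use a similar restriction to define instance optimality in computational geometry.

Throughout, $\alpha\in(0,1]$ is fixed, $\alpha n\le m\le n$, $t\ge3$ is an integer, and $n$ is sufficiently large. Constants, $o(1)$ terms and the threshold on $n$ depend only on $\alpha$ and on parameters declared fixed. In particular, they are uniform in the instance, the family and $t$.

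### 2.1. Counting by Hashing

An instance is a probability distribution $\mu$ on $\Omega$. It is uniform on $S$ for model counting, and proportional to the weight function for discrete integration. Define the *loads*
$$\Lambda=2^m\mu\big(h^{-1}(\mathbf 1)\big),\qquad \Lambda_x=2^m\mu\big(h^{-1}(h(x))\big).$$
Thus $\Lambda$ is the ratio of the rescaled surviving weight to the true total, and $\mathrm E\Lambda=1$. We say that the family *$\epsilon$-balances* $\mu$ if $\mathrm E|\Lambda-1|\le\epsilon$.

For $G\subseteq\Omega$, let $\Lambda^G=2^m\mu(G\cap h^{-1}(\mathbf 1))$, which has mean $\mu(G)$. Since $b$ is uniform,
$$\operatorname{Var}\Lambda^G=\sum_{x,y\in G}\mu(x)\mu(y)\big(2^m\Pr[h(x)=h(y)]-1\big),\tag{1}$$
$$\Pr_{h,\;x\sim\mu}[\Lambda_x\le K]=\mathrm E\big[\Lambda\,\mathbb 1\{\Lambda\le K\}\big].\tag{2}$$
An Average Universal family bounds (1) for all large sets at once. We consider one instance at a time.

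### 2.2. Overlap Length

**Definition 2.** The *energy* of $G$ is
$$\mathcal E_t(G)=\mathrm E\big[2^{m|\langle x,y\rangle|^t/2}\big],$$
where $x,y$ are drawn independently from $\mu(\cdot\mid G)$. The *overlap length* $\tau_\gamma$ of $\mu$ is the least $t\ge3$ such that $\mathcal E_t(G)\le2$ for some $G$ with $\mu(G)\ge\gamma$. It is infinite if there is no such $t$.

Passing to a subset is essential. A cluster of mass $1/n$ with pairwise overlaps above $1/2$ has no effect on counting, yet it keeps $\mathcal E_t(\Omega)$ large until $t=\Omega(\log n)$.

Fix $\eta=\eta(\alpha)\in(0,1/2)$ such that a Hamming ball of radius $\eta n$ has at most $e^{\alpha n/8}$ points. Call a pair *close* if $|R|>1-\eta$. If $\mu(x)\le K2^{-m}$ on $G$ for a fixed $K$, then
$$\sum_{\text{close }x,y\in G}\mu(x)\mu(y)\,2^{m/2}\le 2Ke^{\alpha n/8}2^{-m/2}=o(1).\tag{3}$$
So close pairs contribute a negligible amount to the energy.

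## 3. Overlaps and Halfspaces

Overlap tails are a familiar sufficient condition in second moment arguments (Perry et al., 2018; Niles-Weed & Zadik, 2021). The obstacle to a converse is that many correlated pairs need not form a cluster that a hash function would notice. We produce clusters by conditioning a point on several of its partners, in the spirit of dependent random choice (Fox & Sudakov, 2011). Averaging over the number of partners makes this nearly lossless.

**Lemma 1.** *Let $(X,Y)$ be an exchangeable pair of random points of $\Omega$. Let $Y_1,Y_2,\dots$ be conditionally independent copies of $Y$ given $X$, and put $q_s=\mathrm E\|\mathrm E[X\mid Y_1,\dots,Y_s]\|^2$. Then*
$$|\mathrm E\langle X,Y\rangle|\le\int_1^\infty \frac{q_{\lceil s\rceil}}{\pi s\sqrt{s-1}}\,ds .$$
*In particular, if $q_s\le(s\kappa)^{1/t}$ for all $s$, then $|\mathrm E\langle X,Y\rangle|^t\le26\kappa$.*

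*Proof.* The operator $\phi\mapsto \mathrm E[\phi(Y)\mid X]$ is self-adjoint with respect to the law of $X$. Take an orthonormal eigenbasis $\phi_k$ with eigenvalues $\lambda_k\in[-1,1]$, and expand $X=\sum_kc_k\phi_k(X)$ with $c_k\in\mathbb R^n$. Then $\mathrm E\langle X,Y\rangle=\sum_k\lambda_k\|c_k\|^2$.

The variables $\psi_k=\frac1s\sum_{i\le s}\phi_k(Y_i)$ are orthogonal, with $\mathrm E\psi_k^2=(1+(s-1)\lambda_k^2)/s$ and $\mathrm E[X\psi_k]=\lambda_kc_k$. Bessel's inequality gives
$$q_s\ge\sum_k\|c_k\|^2f_s(\lambda_k),\qquad f_s(\lambda)=\frac{s\lambda^2}{1+(s-1)\lambda^2}.$$
The function $f_s(\lambda)$ is nondecreasing in real $s\ge1$, and
$$\int_1^\infty\frac{f_s(\lambda)\,ds}{\pi s\sqrt{s-1}}=\int_0^\infty\frac{\lambda^2\,dz}{\pi\sqrt z\,(1+\lambda^2z)}=|\lambda|.$$
This proves the first claim.

The weight $1/(\pi s\sqrt{s-1})$ is a probability density. Its moment of order $1/3$ is $\mathrm{Beta}(\frac16,\frac12)/\pi<13^{1/3}$. Since $\lceil s\rceil\le2s$ and $t\ge3$, Jensen's inequality bounds the integral by $(26\kappa)^{1/t}$. □

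For $v\ne0$, define
$$Z_v(x)=m\big(\langle x,v\rangle/\|v\|\big)^{2t}\le m.$$
Call $v$ *admissible* if $v\in[-1,1]^n$ and $\|v\|^2\ge n^{-1/3}$.

**Proposition 1.** *Let $0<c\le1\le B$. Suppose that $\sum_{x\in G}\mu(x)e^{cZ_v(x)}\le e^B$ for every admissible $v$. Then for all $u>0$,*
$$(\mu\times\mu)\{(x,y)\in G^2: m|\langle x,y\rangle|^t\ge u\}\le2e^{B-cu/26}.$$

*Proof.* Let $\nu$ be a distribution on $G$ with mean $v$, and write $D$ for relative entropy. We claim that
$$cm\|v\|^{2t}\le D(\nu\|\mu)+B.\tag{4}$$
If $v$ is not admissible, the left side is at most 1. Otherwise it is at most $c\,\mathrm E_\nu Z_v$ by Jensen's inequality, and the Gibbs variational inequality gives (4).

Choose a sign. Let $(X,Y)$ have law $\mu\times\mu$ conditioned on $x,y\in G$ and $\pm\langle x,y\rangle\ge(u/m)^{1/t}$. Write $e^{-L}$ for the probability of this event, which we may assume is positive. The pair is exchangeable, and $L=I(X;Y)+2D(P_X\|\mu)$. By conditional independence,
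$$\mathrm E\,D(P_{X\mid Y_1,\dots,Y_s}\|\mu)=I(X;Y_1,\dots,Y_s)+D(P_X\|\mu)\le sL.$$
Apply (4) to these conditional laws. Concavity gives $q_s\le(s\kappa)^{1/t}$ with $\kappa=(L+B)/(cm)$. Lemma 1 now yields $u/m\le26\kappa$, that is, $L\ge cu/26-B$. Sum over the two signs. □

## 4. Hashing with a Backbone

Independent constraints of constant length leave a linear number of variables untouched. We repair this by placing every variable in three blocks, following Gallager (1963). The value of column weight three for counting was stressed by Achlioptas & Theodoropoulos (2017).

**Definition 3.** Let $m_0=\lfloor\alpha n/3\rfloor$ and $\ell=\lceil n/m_0\rceil$. Take three independent random orderings of the variables, and cut each at fixed positions into $m_0$ blocks of size at most $\ell$. Call the blocks $P_1,\dots,P_{3m_0}$, and let $P_i=\emptyset$ for $i>3m_0$. In the *backbone family* $\mathcal B_t$, the $i$-th parity is the product of $x_{P_i}$ and $t$ variables drawn uniformly and independently.

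This family is oblivious, and each constraint has at most $t+\ell=t+O(1)$ variables. For $t\le\ln^2n$ it satisfies the low-density condition with probability $1-o(1)$.

**Theorem 1.** *There is $t_0=t_0(\alpha)$ such that the following holds for $t\ge t_0$. If $\mu(x)\le\kappa2^{-m}$ on $G$, then under $\mathcal B_t$,*
$$\operatorname{Var}\Lambda^G\le3\kappa\mu(G)+\sum_{x,y\in G\text{ not close}}\mu(x)\mu(y)\big(e^{m|\langle x,y\rangle|^t}-1\big).$$

*Proof.* We have $h(x)=h(y)$ exactly when the coordinatewise product $z=xy$ lies in the group $N=\{z:z_{a_i}=1\text{ for all }i\}$. Given the blocks, this has probability $\prod_i(1+z_{P_i}R^t)/2\le2^{-m}e^{m|R|^t}$. That handles the pairs in (1) that are not close.

For the close pairs, it suffices to show that on average $N$ has at most three elements within distance $\eta n/2$ of $\pm\mathbf 1$. If some element of $N$ is this near to $-\mathbf 1$, multiplication by it maps all such elements injectively to elements within distance $\eta n$ of $\mathbf 1$. So it is enough to show that the expected number of $z\in N$ with $w$ negative entries, summed over $1\le w\le\eta n$, is $o(1)$.

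Fix such a $z$ and put $p=(1-(1-2w/n)^t)/2$. Then
$$\tfrac14\min(1,2tw/n)\le p\le\min(\tfrac12,tw/n).$$
Let $J$ be the number of blocks with $z_{P_i}=-1$. Given the blocks,
$$\Pr[z\in N]=p^J(1-p)^{m-J}\le(2p)^Je^{-pm}.$$
The weights $w>n/(2t)$ therefore contribute at most $e^{\alpha n/8}e^{-\alpha n/4}=o(1)$ in total.

For $w\le n/(2t)$, put $\theta=\sqrt{2tw/n}$, so that $2p\le\theta\le1$. Reveal the positions of the $w$ negative variables one at a time, in each of the three orderings. Each step changes the number of odd blocks by $\pm1$, and decreases it with conditional probability at most $2w\ell/n$. Hence for $t\ge\ell$,
$$\mathrm E\,\theta^J\le\Big(\theta+\frac{2w\ell}{n\theta}\Big)^{3w}\le(2\theta)^{3w}.$$
The expected number of elements of $N$ of weight $w$ is thus at most
$$\Big(\frac{en}{w}\Big)^w\Big(\frac{8tw}{n}\Big)^{3w/2}e^{-\alpha tw/2}=\Big(e(8t)^{3/2}e^{-\alpha t/2}\sqrt{w/n}\Big)^w .$$
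For $t\ge t_0$ this is at most $2^{-w}\sqrt{w/n}$, which sums to $o(1)$. □

**Corollary 1.** *Fix $\zeta\in(0,1)$. There is a constant $C$ with the following property. If $\mathcal E_\tau(G)\le2$, $t\ge\tau+C$, and $\mu(x)\le\kappa2^{-m}$ on $G'\subseteq G$, then under $\mathcal B_t$,*
$$\operatorname{Var}\Lambda^{G'}\le3\kappa\mu(G')+\zeta\mu(G)^2.$$

*Proof.* Choose $C\ge t_0$ with $(1-\eta)^C\le\zeta(\ln2)/2$. For pairs that are not close, convexity gives $e^{m|R|^t}-1\le\zeta(2^{m|R|^\tau/2}-1)$. Substitute this into Theorem 1. □

## 5. A Converse to the Variance Criterion

The next theorem is the core of the paper. It concerns the points that some family places in a lightly loaded cell with constant probability. No moment assumption is made on the family.

**Theorem 2.** *Fix $\delta\in(0,1]$ and $K\ge1$. Take any distribution $\mu$ and any oblivious family of length $t\le\ln^2n$, and let*
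$$G=\{x:\Pr[\Lambda_x\le K]\ge\delta\}.$$
*Then for all $u>0$,*
$$(\mu\times\mu)\{(x,y)\in G^2:m|\langle x,y\rangle|^t\ge u\}\le2e^{B-cu},$$
*where $c>0$ is a constant, $B=O(t)$ in general, and $B=O(1)$ for low-density families.*

By Proposition 1, we need to bound the mass of $G$ in halfspaces. Points in a halfspace give biased parities, so they crowd into a small set of cells. For independent biased bits this observation goes back to Gallager (1963), and Bogdanov & Guo (2013) combine it with the removal of high-degree variables. Here it must hold for every direction and every matrix, with only a constant loss in the exponent. We use three lemmas.

**Lemma 2.** *Let $k\le8\ln^2n$, and let $f_1,\dots,f_k:[n]\to[-1,1]$ have means $r_i\ge n^{-1/3}$. For uniformly random distinct indices $j_1,\dots,j_k$,*
$$\mathrm E\prod_if_i(j_i)=(1+o(1))\prod_ir_i.$$

*Proof.* The indicator that $k$ indices are distinct is $\det(\mathbb 1\{j_i=j_{i'}\})_{i,i'}$. Expand the determinant and average over independent uniform indices. The identity permutation gives $\prod_ir_i$.

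A permutation moving $d$ points has at most $d/2$ nontrivial cycles. Its term has absolute value at most $n^{-d/2}\prod_{i\text{ fixed}}r_i\le n^{-d/6}\prod_ir_i$. There are at most $k^d$ such permutations, and $\sum_{d\ge2}(kn^{-1/6})^d=o(1)$. Finally, independent indices are distinct with probability $1-o(1)$. □

The second lemma selects parities that are nearly uncorrelated once a few variables are set aside. The extremal choice of $U$ resembles the passage to a spread subfamily in Alweiss et al. (2021).

**Lemma 3.** *Fix $\lambda\ge1$. Let $\sum_i|a_i|\le tm$ with $t\le\ln^2n$. Put $u_0=200\lambda$ if the sets satisfy the low-density condition, and $u_0=8\lambda^2t$ in general. Let $\rho\in(0,1]$ satisfy $u:=m\rho^t\ge u_0$.*

*Then there are sets $e_1,\dots,e_k$ of size at most $4t$ and a set $U\subseteq[n]$ with the following properties. Each $e_i$ is one of $a_1,\dots,a_m$ or the symmetric difference of two of them, and no index is used twice. With $d_i=e_i\setminus U$,*
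$$W:=\sum_i\rho^{|d_i|}\ge\max\Big(\frac u{100},\lambda|U|\Big),\qquad V:=\sum_{i,j}\big(\rho^{|d_i\cup d_j|}-\rho^{|d_i|+|d_j|}\big)\le\frac{W^2}{\lambda}.$$

*Proof.* Suppose first that we have sets $e_i$ of the required form with
$$\sum_i\rho^{|e_i|}\ge\max(u/2,\,4\lambda^2t).\tag{5}$$
Put $W(U)=\sum_i\rho^{|e_i\setminus U|}$, and choose $U$ to maximize $W(U)-\lambda|U|$. Comparison with the empty set gives $W\ge W(\emptyset)+\lambda|U|$. Comparison with $U\cup d_j$ gives
$$V=\sum_j\rho^{|d_j|}\big(W(U\cup d_j)-W(U)\big)\le4\lambda tW\le W^2/\lambda.$$
So (5) suffices.

Call $a_i$ *short* if $|a_i|\le2t$. There are at least $m/2$ short sets, and their average size is at most $t$. By convexity they satisfy $\sum\rho^{|a_i|}\ge u/2$. This gives (5) whenever $u\ge8\lambda^2t$.

It remains to treat the low-density case with $200\lambda\le u<8\lambda^2t$. Each short set meets at most $\Delta=2tn^{1/4}$ others. Call two short sets with different indices *twins* if they meet and $\rho^{|a_i\triangle a_j|}\ge n^{-2/3}$.

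If at least $m/\ln n$ short sets have a twin, a maximal matching contains at least $m/(2\Delta\ln n)$ twin pairs. Their symmetric differences have $\sum\rho^{|e_i|}\ge\alpha n^{1/12}/(4t\ln n)$, so (5) holds.

Otherwise let the $e_i$ be the short sets without twins, and take $U=\emptyset$. There are at least $m/4$ of them, with average size at most $t(1+3/\ln n)$. Since $\rho^t\ge1/n$, convexity gives $W\ge u/(4e^3)\ge u/100$. Disjoint pairs contribute nothing to $V$. For intersecting pairs with $i\ne j$,
$$\rho^{|e_i\cup e_j|}=\sqrt{\rho^{|e_i|}\rho^{|e_j|}\rho^{|e_i\triangle e_j|}}\le\tfrac12n^{-1/3}\big(\rho^{|e_i|}+\rho^{|e_j|}\big).$$
Hence $V\le(1+\Delta n^{-1/3})W\le2W\le W^2/\lambda$. □

From now on $\lambda=10^5/\delta$, and $u_0$ is as in Lemma 3.

**Lemma 4.** *In the setting of Theorem 2, let $v$ be admissible and $u_0\le u\le m$. Put $\rho=(u/m)^{1/t}$ and $\beta=\sqrt\rho\,\|v\|$. Then the slab*
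$$T=\{x\in G:\beta\le\langle x,v\rangle\le(1+1/t)\beta\}$$
*satisfies $\mu(T)\le(2K/\delta)e^{-\delta u/12800}$.*

*Proof.* Since the family is oblivious, we may generate it by drawing $(a_i)$ and then applying an independent uniform permutation $\sigma$ to the variables. Condition on $(a_i)$ and apply Lemma 3. Define
$$g_i=\prod_{j\in\sigma(d_i)}\frac{\beta v_j}{\|v\|^2},\qquad F(x)=\sum_ig_i\,x_{\sigma(d_i)}.$$

*Points of $T$ usually have large $F$.* Fix $x\in T$, and put $\omega=\beta\langle x,v\rangle/\|v\|^2\in[\rho,(1+1/t)\rho]$. Since $\rho\ge n^{-1/3}$, both $j\mapsto x_jv_j$ and $j\mapsto v_j^2$ have mean at least $n^{-1/3}$. Lemma 2 gives, each up to a factor $1+o(1)$,
$$\mathrm EF=\sum_i\omega^{|d_i|},\qquad \mathrm EF^2=\sum_{i,j}\rho^{|d_i\cap d_j|}\omega^{|d_i\triangle d_j|},\qquad \mathrm E\sum_ig_i^2=W.$$
The first sum lies between $W$ and $e^4W$. The second sum minus the square of the first equals
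$$\sum_{i,j}\omega^{|d_i\triangle d_j|}\big(\rho^{|d_i\cap d_j|}-\omega^{2|d_i\cap d_j|}\big)\le e^8\sum_{i,j}\rho^{|d_i\triangle d_j|}\big(\rho^{|d_i\cap d_j|}-\rho^{2|d_i\cap d_j|}\big)=e^8V.$$
Thus $\operatorname{Var}F\le(e^8/\lambda+o(1))W^2$. The inequalities of Chebyshev and Markov give
$$\Pr[F(x)<W/2]\le\delta/4,\qquad\Pr\Big[\sum_ig_i^2>8W/\delta\Big]\le\delta/4.$$
These bounds hold for every value of $(a_i)$. Removing the conditioning and using $x\in G$, with probability at least $\delta/2$ we have
$$\Lambda_x\le K,\qquad F(x)\ge W/2,\qquad\sum_ig_i^2\le8W/\delta.\tag{6}$$

*Few cells contain points with large $F$.* Now fix $(a_i)$, $\sigma$ and $b$ with $\sum_ig_i^2\le8W/\delta$, and fix the values of $x$ on $\sigma(U)$. Up to a fixed sign, each $x_{\sigma(d_i)}$ is then one coordinate of $h(x)$ or a product of two. Different $i$ use different coordinates.

So $F(x)\ge W/2$ becomes a condition on $h(x)$. By Hoeffding's inequality, at most a fraction $e^{-\delta W/64}$ of $\{-1,1\}^m$ satisfies it. Allowing all values on $\sigma(U)$, the points with $F\ge W/2$ occupy at most
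$$2^{m+|U|}e^{-\delta W/64}\le2^me^{-\delta W/128}$$
cells. A cell of load at most $K$ has mass at most $K2^{-m}$. Hence the points satisfying (6) always have total mass at most $Ke^{-\delta u/12800}$. Taking expectations gives $(\delta/2)\mu(T)\le Ke^{-\delta u/12800}$. □

*Proof of Theorem 2.* Let $v$ be admissible, and put $c_1=\delta/12800$ and $u_i=u_0(1+1/t)^{2ti}\ge4^iu_0$. The slabs for $\pm v$ with parameters $u_i\le m$ cover $\{x\in G:Z_v(x)\ge u_0\}$. On the $i$-th slab, $Z_v\le8u_i$. By Lemma 4,
$$\sum_{x\in G}\mu(x)e^{c_1Z_v(x)/16}\le e^{c_1u_0/16}+\frac{4K}\delta\sum_{i\ge0}e^{-c_1u_i/2}\le e^{O(u_0)}.$$
Now apply Proposition 1. □

For a family of length $t$, write
$$t^+=\begin{cases}t+C&\text{if the family is low-density or }t\le\ln n/\ln\ln n,\\ t+\lceil C\ln\ln n\rceil&\text{otherwise,}\end{cases}$$
where $C$ is a sufficiently large integer constant.

**Corollary 2.** *Fix $\delta$, $K$ and $\gamma>0$. For an oblivious family of any length $t$, define $G$ as in Theorem 2. If $\mu(G)\ge\gamma$, then $\mathcal E_{t^+}(G)\le2$.*

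*Proof.* Every $x\in G$ has $\mu(x)\le K2^{-m}$, so (3) applies. Put $Z=m|R|^t$ and $k=t^+-t$. It suffices to show that the pairs in $G$ that are not close satisfy
$$\sum\mu(x)\mu(y)\big(e^{Z|R|^k}-1\big)\le\gamma^2/2.$$
This is immediate if $(1-\eta)^t\le n^{-2}$. We may therefore assume $t=O(\ln n)$ and use Theorem 2. Let $u^*=2B/c$.

The pairs with $Z>\max(u,u^*)$ have mass at most $2e^{-cu/2}$. With $\theta=(1-\eta)^k$, the pairs with $Z>u^*$ thus contribute at most $\int_0^\infty2\theta e^{\theta u-cu/2}du$. This is below $\gamma^2/4$ once $k$ exceeds a constant.

For pairs with $Z\le u^*$,
$$Z|R|^k\le u^*(u^*/m)^{k/t}\le u^*n^{-k/(2t)}.$$
They contribute at most $\gamma^2/4$ once $k\ge2t\ln(8u^*/\gamma^2)/\ln n$. Since $u^*=O(1)$ for low-density families and $u^*=O(t)$ in general, the definition of $t^+$ ensures this. □

## 6. Counting With Instance-Optimal Constraints

We now combine the two directions, first for estimates based on the weight of a cell.

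**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. There is a constant $C$ such that the following holds for every distribution $\mu$.*

*(a) If some oblivious family of length $t$ $\epsilon$-balances $\mu$, then $\tau_{1-2\epsilon}\le t^+$.*

*(b) Suppose $\mu(x)\le\epsilon^22^{-m}/6$ outside a set of mass at most $\epsilon$. If $t\ge\tau_{1-2\epsilon}+C$, then $\mathcal B_t$ $7\epsilon$-balances $\mu$.*

*Proof.* (a) By (2),
$$\Pr_{h,x}[\Lambda_x>2]\le2\,\mathrm E(\Lambda-1)_+=\mathrm E|\Lambda-1|\le\epsilon.$$
So the set $G$ defined by $K=2$ and $\delta=1/2$ has mass at least $1-2\epsilon$. Apply Corollary 2.

(b) Take $G$ from Definition 2, and remove the exceptional set to get $G'$ with $\mu(G')\ge1-3\epsilon$. Corollary 1 with $\zeta=\epsilon^2/2$ gives $\operatorname{Var}\Lambda^{G'}\le\epsilon^2$. Hence $\mathrm E|\Lambda-1|\le\epsilon+2(1-\mu(G'))\le7\epsilon$. □

The counting algorithm in Section 2.2 of Ermon et al. (2014) only asks whether a cell is empty. The same statistic governs it, with a constant fraction of the solutions in place of almost all of them.

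**Theorem 4.** *Fix $K\ge1$ and $\delta,\epsilon\in(0,1)$, and put $\gamma=\delta/(4K)$. There is a constant $C$ such that the following holds when $\mu$ is uniform on any set $S$.*

*(a) Suppose $|S|\le K2^m$. If some oblivious family of length $t$ has $\Pr[\Lambda>0]\ge\delta$, then $\tau_\gamma\le t^+$.*

*(b) Suppose $|S|\ge6\cdot2^m/(\gamma\epsilon)$. If $t\ge\tau_\gamma+C$, then $\mathcal B_t$ has $\Pr[\Lambda>0]\ge1-\epsilon$.*

*Proof.* (a) By Markov's inequality, $\Pr[0<\Lambda\le2/\delta]\ge\delta/2$. A positive load is at least $1/K$, so (2) gives $\Pr_{h,x}[\Lambda_x\le2/\delta]\ge2\gamma$. The points with $\Pr[\Lambda_x\le2/\delta]\ge\gamma$ therefore have mass at least $\gamma$. Apply Corollary 2.

(b) Take $G$ from Definition 2, and apply Corollary 1 with $G'=G$, $\kappa=2^m/|S|$ and $\zeta=\epsilon/2$. Chebyshev's inequality gives $\Pr[\Lambda^G=0]\le3\kappa/\gamma+\epsilon/2\le\epsilon$. □

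These statements make the backbone family instance-optimal. Let $|S|\ge2^{2\alpha n}$, and suppose that some oblivious family of length $t$ leaves a solution with constant probability under $\log_2|S|-O(1)$ constraints. The overlap length does not increase when $m$ decreases. So $\mathcal B_{t^++C}$ leaves a solution with probability $1-\epsilon$ after dropping $O(1)$ more constraints, and hence so does every shorter prefix of it. Overestimates are controlled by Markov's inequality for any family. The majority-vote algorithm, run on prefixes of the backbone family, thus counts $S$ within a constant factor.

## 7. Examples

In this section we consider sequences of instances with $2^m\mu(x)\to0$ in $\mu$-probability, so that the hypothesis of Theorem 3(b) holds. Let $R$ be the overlap of two independent samples from $\mu$.

**Proposition 2.** *Fix $\gamma\in(0,1)$.*

*(a) If $\Pr[|R|\ge r]\le2e^{-cnr^k}$ for all $r>0$, with fixed $c>0$ and a fixed integer $k\ge3$, then $\tau_\gamma=O(1)$.*

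*(b) Fix $q\in(0,1)$ and let $\xi\to0$. If $\Pr[|R|<q-\xi]=o(1)$ and $\Pr[|R|>q+\xi]\le\exp(-n^{1-o(1)})$, then*
$$\tau_\gamma=\frac{\ln n}{\ln(1/q)}+O(1+\xi\ln n).$$

*Proof.* For the upper bounds take $G=\{x:\mu(x)\le2^{-m}\}$, which has mass $1-o(1)$ and satisfies (3). Part (a) then follows from the proof of Corollary 2, which used only a tail bound of this form.

For (b), let $t=\lceil\ln n/\ln(1/(q+\xi))\rceil$. Pairs with $|R|\le q+\xi$ contribute at most $\sqrt2$ to the energy. The other pairs that are not close contribute at most $\exp(n(1-\eta)^t-n^{1-o(1)})=o(1)$.

Conversely, in any set of mass at least $\gamma$, a fraction $1-o(1)$ of the pairs have $|R|\ge q-\xi$. Energy at most 2 then forces $m(q-\xi)^t\le3$. □

For a subcube in which a fraction $q$ of the variables is frozen, Hoeffding's inequality allows $\xi=1/\ln n$. The same holds for independent bits with mean $\sqrt q$. At entropy $n/2$, the optimal low-density length is therefore $\log_2n+O(1)$ for the subcube, and about $1.39\log_2n$ for the biased bits.

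### 7.1. Ising Grids

Let $\mu(x)\propto\exp(w\sum_{i\sim j}x_ix_j)$ on an $M\times M$ grid, with $n=M^2$, a fixed coupling $w>0$, no field, and plus boundary conditions. The critical coupling is $w_c=\frac12\ln(1+\sqrt2)$. Every spin value has conditional probability at most $1/(1+e^{-8w})$, so the standing assumption of this section holds for a range of $m$ linear in $n$.

Let $s_d$ be the mean central spin in a box of radius $d$ with plus boundary, and let $s_\infty=\lim_d s_d$. We use three known facts.

1. In a region containing the box of radius $d$ around $j$, every boundary condition gives $|\mathrm Ex_j|\le s_d$, and the plus boundary condition gives $\mathrm Ex_j\ge s_\infty$. Also, $s_d$ is nondecreasing in $w$ (Friedli & Velenik, 2017, Chapter 3).
2. At $w=w_c$, we have $s_d=O(d^{-1/8})$ (Duminil-Copin et al., 2011).
3. For $w>w_c$, we have $s_\infty=(1-\sinh^{-4}(2w))^{1/8}$ (Yang, 1952; Benettin et al., 1973).

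**Theorem 5.** *Fix $\epsilon\in(0,1/2)$. The least length of an oblivious family that $\epsilon$-balances $\mu$ is $O(1)$ for $w\le w_c$. For $w>w_c$ it is*
$$\frac{(4+o(1))\ln n}{-\ln\big(1-\sinh^{-4}(2w)\big)}.$$

*Proof.* Put $q=s_\infty^2$ and let $1\le L\le M$. In both samples, condition on the rows and columns whose indices are divisible by $L$. The remaining spins split into independent rectangles of at most $L^2$ sites.

For each $d$, a fraction $O(1/L)$ of the sites lie at distance $d$ from the conditioned sites and the boundary. By the first fact, the conditional mean of $R$ has absolute value at most
$$\bar q_L=q+\frac CL\Big(1+\sum_{d<L}(s_d^2-q)\Big).$$
Hoeffding's inequality over the rectangles gives
$$\Pr[|R|\ge \bar q_L+u]\le2e^{-nu^2/(2L^2)}.\tag{7}$$

For $w\le w_c$, we have $\bar q_L=O(L^{-1/4})$. Given $r\in(0,1]$, take $u=r/2$ and $L=\lceil C'r^{-4}\rceil$ with $C'$ large. Then (7) gives $\Pr[|R|\ge r]\le2e^{-cnr^{10}}$. If this $L$ exceeds $M$, then $nr^{10}=O(1)$ and the bound is trivial for small $c$. So Proposition 2(a) applies.

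For $w>w_c$, take $L=\lceil\ln n\rceil$ and $u=1/\ln n$. Then $\xi_0=\bar q_L-q+u\to0$, and (7) gives the upper tail required in Proposition 2(b). Moreover, $\mathrm ER=\frac1n\sum_j(\mathrm Ex_j)^2\ge q$, so
$$\mathrm E(q-R)_+\le\mathrm E(R-q)_+\le2\xi_0.$$
Markov's inequality gives the lower tail with $\xi=\sqrt{\xi_0}$.

In both cases, apply Theorem 3(a) with $\epsilon$ and Theorem 3(b) with $\epsilon/7$. The third fact supplies the value of $q$. □

## 8. Conclusion

We showed that the length of the parity constraints an instance needs is determined by the overlaps of its solutions. Whenever an oblivious family succeeds on an instance, the backbone family succeeds at nearly the same length, and a variance bound on a large subset of the solutions certifies this.

The results assume a linear number of constraints, and the constants have not been optimized. They characterize the optimal length but do not give a way to compute it from a formula. We also leave open whether the $O(\log\log n)$ term, which arises only when some variable occurs in more than $n^{1/4}$ constraints, can be removed.
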